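# A Level-Crossing Proof of Convergence in Networks of Bistable Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider networks of two-species positive feedback loops in which one species diffuses over an undirected graph. Villani and Scardovi proved that the solutions approach the set of equilibria when the two regulation functions are nonnegative, Lipschitz and monotone in the same direction, and one of them is bounded. We give a short, self-contained proof of their theorem. It rests on one observation: over a complete excursion of its production rate above a given level, the diffusing species has no net increase. Integrating over the levels shows that the velocity of this species is square integrable, and the theorem follows. The proof needs no Lyapunov function, generalized inverse or input-output interconnection theorem, and it allows Lipschitz continuity to be weakened to continuity.

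## I. Introduction

Two species that activate each other, or repress each other, form one of the simplest biochemical circuits able to store a binary state. The genetic toggle switch [1] and positive autoregulation loops [2] are standard examples. When cells carrying such a circuit exchange a signalling molecule, the population can acquire many equilibria. It is then natural to ask whether the coupling can also create sustained oscillations.

Diffusively coupled switches were studied in [3], [4] through piecewise affine models. For toggle switches coupled by quorum sensing, monotone systems theory gives convergence from almost every initial condition [5]. Villani and Scardovi [6, Theorem III.1] proved that, under symmetric diffusion of one species, every solution approaches the set of equilibria. Their theorem allows regulation functions with corners and flat pieces, and we refer to [6] for the earlier results under strict monotonicity.

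The proof in [6], the only one we know at this generality, uses Angeli's theory of counterclockwise (CCW) input-output dynamics [7]–[9]. It first extends [8, Lemma III.1] to regulation functions that are not strictly monotone. This step splits the trajectories into three classes and uses a generalized inverse and nonsmooth storage functions. The proof then invokes a feedback lemma from [8], and a result on symmetric static maps and a convergence theorem from [9]. A last argument identifies the invariant set produced by that theorem.

In this paper we prove the theorem directly, for nonnegative continuous regulation functions that are monotone in the same direction, one of them bounded. We keep from [6]–[9] the idea of controlling the integral of one signal against the derivative of another. Indeed, after an integration by parts, our Lemma III.1 is a CCW inequality with unit density. What we believe to be new is the proof of this inequality. Such inequalities are usually certified by a storage function (see also [10]). We instead cut the output at each level and compare the input at the two ends of each excursion above that level. The cutting is the classical layer cake representation [11, Theorem 1.13], and it is reminiscent of the decomposition of Preisach hysteresis operators into relays [12]. Since the regulation functions are never differentiated or inverted, their corners and flat pieces need no special treatment.

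Section II describes the model and shows that its solutions are bounded. Section III states and proves the convergence theorem, and Section IV concludes. The Appendix recalls Barbalat's lemma.

## II. The Network Model

### A. The Bistable Motif

A single compartment contains two species, whose concentrations obey

$$
\dot x_1=-\gamma_1x_1+V_1g_2(x_2),\qquad \dot x_2=-\gamma_2x_2+V_2g_1(x_1),
$$

where $\gamma_1,\gamma_2,V_1,V_2>0$.

**Assumption 1.** The functions $g_1,g_2:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ are continuous. They are both non-decreasing or both non-increasing, and at least one of them is bounded.

This is the assumption of [6], with continuity in place of Lipschitz continuity. The non-decreasing case describes mutual activation and the non-increasing case a toggle switch. For convenience we set $g_\ell(s)=g_\ell(0)$ for $s<0$, which preserves all the listed properties.

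### B. Diffusive Interconnection

We couple $N$ compartments through the first species, with weights $a_{i,j}\ge0$:

$$
\begin{aligned}
\dot x_{1,i}&=-\gamma_1x_{1,i}+V_1g_2(x_{2,i})+\sum_j a_{i,j}(x_{1,j}-x_{1,i}),\\
\dot x_{2,i}&=-\gamma_2x_{2,i}+V_2g_1(x_{1,i}),\qquad i=1,\dots,N.
\end{aligned}\tag{1}
$$

Let $X_\ell=[x_{\ell,1},\dots,x_{\ell,N}]^T$ and $x=(X_1,X_2)$, and let $G_\ell$ apply $g_\ell$ to each entry of a vector. Define the Laplacian $L$ by $(LX)_i=\sum_j a_{i,j}(X_i-X_j)$, and put $A=\gamma_1I_N+L$. Then (1) becomes

$$
\dot X_1=-AX_1+V_1G_2(X_2),\qquad \dot X_2=-\gamma_2X_2+V_2G_1(X_1).\tag{2}
$$

Solutions exist by Peano's theorem and are $C^1$. They are unique when $g_1,g_2$ are Lipschitz. Otherwise, our statements apply to each maximal forward solution.

**Proposition II.1.** *Under Assumption 1, every solution of (1) with $x(0)\in\mathbb R^{2N}_{\ge0}$ is nonnegative, bounded and defined for all $t\ge0$.*

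*Proof.* Variation of constants gives

$$
X_1(t)=e^{-At}X_1(0)+V_1\int_0^te^{-As}G_2(X_2(t-s))\,ds,\tag{3}
$$

$$
X_2(t)=e^{-\gamma_2t}X_2(0)+V_2\int_0^te^{-\gamma_2s}G_1(X_1(t-s))\,ds.\tag{4}
$$

The matrix $-L$ has nonnegative off-diagonal entries and zero row sums. Hence, for $s\ge0$, the matrix $e^{-As}$ has nonnegative entries and row sums $e^{-\gamma_1s}$. It follows that $X_1$ and $X_2$ are nonnegative, and that each is bounded whenever its forcing term in (2) is bounded.

One forcing term is bounded by assumption, so one of $X_1,X_2$ is bounded. By continuity the other forcing term is then bounded too. Thus $x$ is bounded, and therefore defined for all $t\ge0$. ∎

## III. Convergence Analysis

The following theorem contains [6, Theorem III.1], which concerns Lipschitz regulation functions and initial conditions in an invariant box $\mathcal B^N\subset\mathbb R^{2N}_{\ge0}$.

**Theorem III.1.** *Let Assumption 1 hold and let $a_{i,j}=a_{j,i}\ge0$ for all $i,j$. Let $x(t)$ be a solution of (1) with $x(0)\in\mathbb R^{2N}_{\ge0}$. Then every point of its $\omega$-limit set is an equilibrium of (1). If the equilibria are isolated, then $x(t)$ converges to one of them as $t\to+\infty$.*

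### A. Proof of Theorem III.1

We will multiply the first equation of (2) by $\dot X_1$ and integrate. By symmetry, the linear term is an exact derivative. The next lemma bounds the nonlinear term, one compartment at a time.

**Lemma III.1.** *Let $\gamma>0$, and let $f,g:\mathbb R\to\mathbb R$ be continuous and both non-decreasing or both non-increasing. Suppose that $u,z\in C^1([0,T])$ satisfy*

$$
\dot z=-\gamma z+g(u),\qquad 0\le u\le R,\qquad 0\le f(z)\le M
$$

*on $[0,T]$. Then*

$$
\int_0^Tf(z(t))\,\dot u(t)\,dt\le2MR.
$$

*Proof.* We may assume that $f$ and $g$ are non-decreasing. Otherwise, replace $z$, $g$, $f$ by $-z$, $-g$, $s\mapsto f(-s)$.

Fix a level $c\in[0,M]$. The open set

$$
E_c=\{t\in(0,T):f(z(t))>c\}
$$

is a disjoint union of at most countably many open intervals. Let $(a,b)$ be one of them, with $0<a<b<T$. We claim that $u(b)\le u(a)$.

Since $a,b\notin E_c$ and $f$ is non-decreasing, every $t\in(a,b)$ satisfies $z(t)>z(a)$ and $z(t)>z(b)$. By the first inequality and the mean value theorem, there are $t_n\in(a,b)$ with $t_n\to a$ and $\dot z(t_n)>0$. The second inequality gives $\dot z(b)\le0$. The differential equation now yields

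$$
g(u(t_n))>\gamma z(t_n)>\gamma z(b)\ge g(u(b)).
$$

Since $g$ is non-decreasing, $u(t_n)>u(b)$. Letting $n\to\infty$ proves the claim.

Thus each such interval contributes $u(b)-u(a)\le0$ to $\int_{E_c}\dot u\,dt$. At most two intervals remain, those with an endpoint at $0$ or $T$, and each contributes at most $R$. Hence $\int_{E_c}\dot u\,dt\le2R$.

Finally, $f(z(t))=\int_0^M\mathbf 1_{E_c}(t)\,dc$ for $t\in(0,T)$. Since $\dot u$ is bounded, Fubini's theorem gives

$$
\int_0^Tf(z)\,\dot u\,dt=\int_0^M\int_{E_c}\dot u\,dt\,dc\le2MR.\qquad∎
$$

We now prove the theorem. By Proposition II.1, there are constants $R$ and $M$ such that $0\le x_{1,i}(t)\le R$ and $0\le V_1g_2(x_{2,i}(t))\le M$ for all $i$ and all $t\ge0$.

*Step 1: $\dot X_1\to0$.* Take the scalar product of the first equation of (2) with $\dot X_1$ and integrate. Since $A$ is symmetric,

$$
\int_0^T\|\dot X_1\|^2dt=-\tfrac12\Big[X_1^TAX_1\Big]_0^T+\sum_{i=1}^N\int_0^TV_1g_2(x_{2,i})\,\dot x_{1,i}\,dt.
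$$

The bracket is bounded independently of $T$, because $X_1$ is bounded. The sum is at most $2NMR$, by Lemma III.1 with

$$
u=x_{1,i},\quad z=x_{2,i},\quad \gamma=\gamma_2,\quad f=V_1g_2,\quad g=V_2g_1.
$$

Therefore $\int_0^\infty\|\dot X_1\|^2dt<\infty$.

The solution stays in a compact set, on which the vector field is bounded and uniformly continuous. So $x$ is Lipschitz in $t$, and $\|\dot X_1\|^2$ is uniformly continuous. Barbalat's lemma (Lemma A.1) gives $\dot X_1(t)\to0$.

*Step 2: limit points are equilibria.* Suppose that $t_n\to\infty$ and $x(t_n)\to(\overline X_1,\overline X_2)$. Passing to the limit in the first equation of (2), we obtain

$$
0=-A\overline X_1+V_1G_2(\overline X_2).
$$

Since $\dot X_1\to0$, we also have $X_1(t_n-s)\to\overline X_1$ for each fixed $s\ge0$. Dominated convergence in (4) at $t=t_n$ then gives

$$
\overline X_2=V_2\int_0^\infty e^{-\gamma_2s}G_1(\overline X_1)\,ds=\frac{V_2}{\gamma_2}\,G_1(\overline X_1).
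$$

These two identities say that $(\overline X_1,\overline X_2)$ is an equilibrium.

*Step 3: isolated equilibria.* The $\omega$-limit set is the intersection of the nested, nonempty, compact, connected sets $\overline{x([T,\infty))}$, $T\ge0$. It is therefore nonempty and connected. If the equilibria are isolated, Step 2 forces it to be a single equilibrium, and the bounded solution $x(t)$ converges to that point. ∎

**Remark.** Steps 1–3 use only the symmetry of $A$ and apply Lemma III.1 to each compartment separately. They therefore remain valid for every bounded nonnegative solution when the positive constants $\gamma_\ell,V_\ell$ and the functions $g_\ell$ depend on $i$, provided that each pair $(g_{1,i},g_{2,i})$ satisfies Assumption 1. In particular, activating loops and toggle switches may be mixed in the same network.

## IV. Conclusion

We have reduced the convergence theorem of [6] to a comparison of two values of a scalar signal, taken at the beginning and at the end of an excursion. The argument covers symmetric diffusion of one species and nonnegative continuous regulation functions that are monotone in the same direction, one of them bounded. As in [6], convergence to a single point is asserted only when the equilibria are isolated. We have not addressed directed coupling or the diffusion of both species.

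## Appendix: Barbalat's Lemma

We use the following standard fact (see [13, Lemma 8.2]), whose proof we include for completeness.

**Lemma A.1.** *If $\phi:[0,\infty)\to[0,\infty)$ is uniformly continuous and integrable, then $\phi(t)\to0$ as $t\to\infty$.*

*Proof.* Given $\varepsilon>0$, uniform continuity provides $\delta>0$ such that $\phi(t)\le\varepsilon+\delta^{-1}\int_t^{t+\delta}\phi(s)\,ds$ for all $t\ge0$. The last integral tends to zero as $t\to\infty$. ∎
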